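# Wake-Up Timing and the Shortest Stable Discovery Window of the EPON Registration Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Ethernet passive optical network (EPON), optical network units (ONUs) that switch off to save power must register again by contention. For $N$ clustered ONUs with exponential holding times, Cui et al. found a stable region of the maximum waiting time that begins at about $2LN/\ln(1/h)$, where $L$ is the request length and $h$ is the attempt probability. We determine how far the maximum waiting time can be reduced by choosing when ONUs wake up, with the protocol unchanged. We require each ONU to return within $1/h$ cycles of registering, assume $Nh>1$, and analyze the long-run behavior of the exact process as $h\to0$. Suppose wake-ups must be fixed $h^{-\alpha}$ cycles ahead. For $2/3<\alpha\le1$, the threshold is $\kappa_3LNh^{1/3}$ with $\kappa_3\approx1.20$, and free-running periodic timers attain it. For $\alpha<1/2$, it is $\kappa_2LNh^{1/2}$ with $\kappa_2\approx1.53$. We also find it for $1/2<\alpha\le2/3$. Any fixed factor above the threshold, an explicit rule has a mean delay tending to half a cycle. Any fixed factor below it, every rule saturates, even with full knowledge of the past.

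## I. Introduction

In an EPON, an optical line terminal (OLT) schedules the upstream transmissions of $N$ ONUs. An ONU that has just been switched on is unknown to the scheduler. The OLT therefore opens a discovery window once in every registration cycle. Each unregistered ONU waits for a time drawn uniformly from $[0,\omega]$ and sends a request (REQ) of length $L$. Overlapping REQs are lost and are repeated in the next window. Upstream service stops during discovery, which is a serious cost for traffic such as mobile fronthaul [2]. The *maximum waiting time* $\omega$ should thus be as small as stability permits.

Cui et al. [1] studied this problem for ONUs that alternate between exponential online and power-off periods. They derived the characteristic equation $(1-\pi_R)h=\pi_Re^{-2LN\pi_R/\omega}$ for the fraction $\pi_R$ of contending ONUs. Its solution is unique and small when $\omega$ exceeds a value $\omega_{-1}$, which is asymptotic to $2LN/\ln(1/h)$ as $h\to0$. Only about $Nh$ ONUs register per cycle, yet this window is within a logarithmic factor of giving every ONU its own slot.

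Bistability of ALOHA systems is classical [3]. So are input control as a remedy [4] and the estimation of exit times by large deviations [5], [6]. Later work treats large deviations of ALOHA throughput [7], metastability under backoff [8], and nonuniform slot selection [9]. It is also well known that regular arrivals reduce queueing delay [10]. We know of no earlier work that determines how much stability the timing of the population can buy when the access protocol is fixed.

In this paper, we answer that question for clustered ONUs that must return within $1/h$ cycles, with $Nh>1$ and $h\to0$. An ONU cannot hear the OLT while it is off, so its wake-up must be decided in advance. If the required lead is $h^{-\alpha}$ cycles, the threshold for long-run stability is

$$
\omega^*=LN\times
\begin{cases}
\kappa_2\,h^{1/2}, & 0\le\alpha<1/2\quad\text{(short lead)},\\[4pt]
\dfrac{2h^{1-\alpha}}{(2\alpha-1)\ln(1/h)}, & 1/2<\alpha\le2/3\quad\text{(medium lead)},\\[10pt]
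\kappa_3\,h^{1/3}, & 2/3<\alpha\le1\quad\text{(long lead)}.
\end{cases}
\tag{1}
$$

The constants are defined in (3). With a long lead, no controller improves asymptotically on periodic timers with independently chosen phases.

Our notion of stability concerns the exact process, whereas [1] asks for a unique solution of the characteristic equation. This difference does not explain the gain. Under our notion, independent and widely spread holding times still saturate when $\omega=o(LN/\ln(1/h))$ (Corollary 1). The proofs compare the probabilities of entering and leaving saturation, an idea taken from [5], [6].

Section II gives the model and the basic estimates. Section III proves the lower bound and constructs rules that meet it. Section IV treats the registration delay, and Section V concludes.

## II. Model of Registration Processes

### A. Registration Processes

We make the following assumptions.

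1. The ONUs are equidistant from the OLT. The cycle time $T$ and the maximum waiting time $\omega$ are constant.
2. In window $t=0,1,\dots$, each contending ONU draws a fresh independent waiting time, uniform on $[0,\omega]$. It succeeds if no other REQ starts at distance less than $L$. Otherwise it contends again in window $t+1$.
3. An ONU that succeeds in window $t$ is *absent* (online, then off) until it returns to contend in window $t+H$. The holding time satisfies $1\le H\le\tau$, where $\tau=1/h$ is an integer. The initial state is arbitrary, except that initially absent ONUs return before window $\tau$.
4. The load $\lambda=Nh$ exceeds one.

Assumptions 1 and 2 describe the system of [1]. Assumption 3 replaces its exponential holding times by a deadline, so that **every ONU contends at least once in any $\tau$ consecutive windows**. Without assumption 4, every ONU could have a window to itself.

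We use the following notation:

- $K_t$: the backlog, that is, the number of contenders in window $t$;
- $Y_t$: the number of successes in window $t$;
- $\mathcal F_t$: everything that has happened or been decided before the waiting times of window $t$ are drawn;
- $m=\omega/L$: the maximum waiting time in REQ lengths;
- $\Lambda=N^2/m$: the scale of the exponents below.

**Definition 1.** A *wake-up rule* is any method of choosing return times subject to assumption 3. It may be randomized and may use the whole history of the network. It has *lead* $\ell$ if, before every window $t$, it has been decided irrevocably which of the currently absent ONUs return in windows $t,\dots,t+\ell-1$, and when.

Lead 1 is no restriction, and a rule with lead $\ell$ also has every smaller lead. Outside Lemma 2 and its proof, asymptotic statements refer to $h\to0$. They are uniform in $N>\tau$, the rule and the initial state. Parameters such as $\alpha,\gamma,\epsilon,\delta$ stay fixed.

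### B. A Single Discovery Window

Let $Y$ be the number of successes among $k$ contenders. Rescaling the waiting times shows that $Y$ is stochastically increasing in $m$. Appendix A proves the following bounds.

**Lemma 1.**

(a) If $y\le k$ is an integer and $0\le y<m$, then $\Pr\{Y\ge y\}\ge(1-y/m)^k$.

(b) If $k>m+1$ and $\theta\ge0$, then $E[Y]\le ke^{-k/m}$ and $\ln E[e^{\theta Y}]\le ke^{\theta-k/m}$.

(c) If $k\ge10$, then $\ln E[e^{-Y}]\le-\frac k4e^{-2k/m}+\ln(e\sqrt k)$.

The constants in (1) come from windows in which nobody succeeds. For $k\ge2$, put $c(k)=-\ln\Pr\{Y=0\}$. For $z,g>0$, define

$$
r(z)=\frac{1-e^{-z}+\sqrt{(1-e^{-z})(1+3e^{-z})}}2,\qquad
I(g)=g-g\ln g-\min_{z>0}\Big[z+g\ln\frac{r(z)}z\Big].
\tag{2}
$$

**Lemma 2.** The function $I$ is positive, continuous and integrable on $(0,\infty)$, and tends to zero at both ends. Fix $0<\epsilon<1$ and $0<\delta<G$. As $m\to\infty$:

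(a) $c(k)\le k\ln(em/k)$ for $2\le k\le m$.

(b) $c(k)\le2ke^{-2(1-\epsilon)k/m}+2$ whenever $k/m$ exceeds a constant depending on $\epsilon$.

(c) There is a constant $\theta>0$ such that $\ln E[e^{-\theta Y}]\le-(1-\epsilon)mI(k/m)$ for $\delta\le k/m\le G$.

(d) $c(k)=mI(k/m)+o(m)$ uniformly for $\delta\le k/m\le G$.

General large-deviation principles for a fixed number of random points are known [11]. We need the explicit rate, so Appendix B gives a direct proof.

Let $g^*$ be a maximizer of $I$, and set

$$
I^*=I(g^*),\qquad J=\int_0^\infty I(g)\,dg,\qquad
\kappa_2=(2I^*)^{-1/2},\qquad\kappa_3=(2J)^{-1/3}.
\tag{3}
$$

Numerically, $g^*\approx0.46$, $I^*\approx0.213$ and $J\approx0.286$. The proofs do not use these decimals. Applying (a), (d) and (b) to the ranges below $\delta m$, between $\delta m$ and $Gm$, and above $Gm$, and then letting $\delta\to0$ and $G\to\infty$, gives

$$
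\sup_{k\ge2}c(k)\le(I^*+o(1))m,\qquad
\sum_{k=2}^Nc(k)\le(J+o(1))m^2+2N.
\tag{4}
$$

### C. Sequences of Windows

We say that an event has *cost* at most $C$ if its conditional probability given the past is at least $e^{-C}$. Two standard facts apply to any fixed finite range of windows.

**F1.** Suppose that in each window $t$ we require an event $E_t$ of cost at most $c_t$, where $c_t$ is determined by $\mathcal F_t$. If $\sum c_t\le C$ whenever all requirements are met, then their intersection has cost at most $C$. Indeed, $\prod\mathbf 1_{E_t}e^{c_t}$ has mean at least one.

**F2.** If $X_t$ is determined by $\mathcal F_{t+1}$ and $E[e^{X_t}\mid\mathcal F_t]\le1$, then $\Pr\{\sum X_t\ge x\}\le e^{-x}$, also conditionally on the earlier history. When we define $X_t$ only for some values of $K_t$, it is zero for the others.

The next lemma turns two exponents into a long-run statement. In each application, certain windows are called *resets* and certain windows are called *exits*. Whether $t$ is a reset is determined by $\mathcal F_t$.

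**Lemma 3.** Let $m\le N$, $a\ge0$ and $b-a\ge\beta\Lambda$ for a fixed $\beta\in(0,1)$. Suppose that:

(i) given any $\mathcal F_s$, a reset occurs in $[s,s+4\tau]$ with probability at least $e^{-a}$;

(ii) given $\mathcal F_\sigma$ at a reset $\sigma$, each $t\ge\sigma$ is the first exit from $\sigma$ onward with probability at most $e^{-b}$.

Then, for small $h$ and all large $t$, with probability at least $1-e^{-\beta\Lambda/2}$ there is a reset $\sigma\le t$ with no exit in $[\sigma,t]$.

*Proof.* Put $n=\lceil\Lambda e^a\rceil$ and consider the last $5\tau n$ windows up to $t$. They contain no reset with probability at most $(1-e^{-a})^n\le e^{-\Lambda}$. Their first reset is followed by an exit no later than $t$ with probability at most $5\tau ne^{-b}\le10\tau\Lambda e^{-\beta\Lambda}$. Since $\Lambda\ge N>\tau$, the claim follows. ∎

## III. Stability Conditions

Fix $\alpha\in[0,1]$ with $\alpha\ne1/2$, and let $\ell=\lceil\tau^\alpha\rceil$. We treat $\omega\le\gamma\omega^*$ for a fixed $\gamma\in(0,1)$, and then $\omega\ge\gamma\omega^*$ for a fixed $\gamma>1$.

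In both cases we compute with $m=\gamma\omega^*/L$. This is legitimate by stochastic monotonicity. The first argument uses only upper bounds on the distribution of $Y$, and the second uses only lower bounds.

By (1), $N/m$ lies between constant multiples of $\tau^{1/3}$ and $\tau^{1/2}$. Since $N>\tau$,

$$
\sqrt N=O(m),\qquad\lambda=o(m),\qquad\tau\ln N\le N\ln\tau=o(\Lambda).
\tag{5}
$$

Substitution in (1) also gives

$$
\begin{aligned}
&\text{short lead:}&&\tau mI^*=\gamma^2\Lambda/2,\qquad\lambda\ell=o(m);\\
&\text{medium lead:}&&\frac{2\lambda\ell}m=\frac{2\alpha-1+o(1)}\gamma\ln\tau,\qquad
\Lambda=N\tau^{1-\alpha+o(1)},\qquad\frac{m^2}\lambda=o(\Lambda);\\
&\text{long lead:}&&Jm^2/\lambda=\gamma^3\Lambda/2.
\end{aligned}
\tag{6}
$$

The proofs show that leaving saturation costs about $\Lambda/2$. The threshold is the point at which the best rule makes entering saturation equally costly.

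### A. Saturated Region

We first show that no rule helps the system to leave saturation.

**Lemma 4.** Let $0<\epsilon<1/4$ and $m=o(N/\ln\tau)$. Under any rule, given $\mathcal F_\sigma$ with $K_\sigma=N$, the probability that $t$ is the first later window with $K_t<\epsilon N$ is at most $e^{-(1-4\epsilon)\Lambda/2}$ for small $h$.

*Proof.* Put $n=\lceil\epsilon^{-2}\rceil$ and $s=\max(\sigma,t-n\tau)$. We claim that the event implies

$$
\sum_{u=s}^{t-1}K_uY_u\ge(1-2\epsilon)N^2/2.
\tag{7}
$$

Since $K_{u+1}\ge K_u-Y_u\ge0$, we have $K_u^2-K_{u+1}^2\le2K_uY_u$. If $K_v\ge(1-\epsilon)N$ for some $v\in[s,t)$, summing from $v$ to $t-1$ gives (7).

Otherwise $s=t-n\tau$, and more than $\epsilon N$ ONUs are absent at each of the times $s+\tau,s+2\tau,\dots,t$. Each of them succeeded within the preceding $\tau$ windows. The sum in (7) is then at least $n\epsilon^2N^2\ge N^2$, which proves the claim.

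For $K_u\ge\epsilon N$, put $X_u=(1-\epsilon)K_uY_u/m-Ne^{-\epsilon^2N/m}$. Lemma 1(b) shows that F2 applies. The probability is therefore at most

$$
\exp\big[-(1-\epsilon)(1-2\epsilon)\Lambda/2+n\tau Ne^{-\epsilon^2N/m}\big],
$$

and the last term in the exponent is $o(N)$. ∎

Next we bound the cost of entering saturation. A rule may use irregular bursts and may react to what it sees. We handle both by making a suitably chosen group of ONUs collide among themselves.

**Lemma 5.** Let $\gamma<1$. There is a constant $\rho\in(0,1)$ such that, for small $h$, under any rule with lead $\ell$ and given any $\mathcal F_s$, reaching $K_t=N$ within $[s,s+4\tau]$ costs at most $\rho\Lambda/2$.

*Proof.* Since $N>\tau$, some window in $[s,s+\tau)$ has at least two contenders. Let $s'$ be the first. Also, $\tau$ consecutive windows without a success end with all $N$ ONUs contending.

For a short lead, require $Y_t=0$ in the $\tau$ windows starting at $s'$. By F1, (4) and (6), this costs at most $(\gamma^2+o(1))\Lambda/2$.

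For the other cases, reduce $\alpha$ to $3/4$ if it is larger. This only weakens the assumption on the rule. Choose two contenders of window $s'$, called the *pair*, and divide time from $s'$ into blocks of $\ell$ windows. One of the first $\lceil\tau/\ell\rceil$ blocks has at least

$$
W=\Big\lceil\frac{N-2}{\lceil\tau/\ell\rceil}\Big\rceil=(1+o(1))\lambda\ell
$$

distinct contenders outside the pair. By Definition 1, the ONUs that contend in a block, and their first appearances in it, are known when the block begins. We require the pair to collide with each other until the first such block begins.

List $W$ of this block's other contenders in order of first appearance. Let $u_t$ be the number of listed ONUs that have appeared by window $t$. Fix $1\le n\le W$. For $0\le i<n$, *tag* the pair and the listed ONUs numbered $i+1,\dots,W$. In each window of the block, require every tagged contender to collide with another tagged contender.

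As long as these requirements hold, window $t$ has exactly $2+(u_t-i)_+$ tagged contenders. The requirement involves only their waiting times, so nothing the rule does with untagged ONUs affects it. The block therefore costs

$$
C_i=\sum_tc\big(2+(u_t-i)_+\big).
$$

For fixed $t$, each argument greater than 2 occurs for at most one $i$. Hence

$$
\frac1n\sum_{i=0}^{n-1}C_i\le\ell c(2)+\frac\ell n\sum_{k=3}^Nc(k).
$$

We choose the best $i$ when the block begins. After the block the backlog exceeds $W-n$, and we require $\tau$ further windows without a success. Then $K_t=N$ by time $s+4\tau$. By F1 the total cost is at most

$$
2\tau c(2)+\frac\ell n\sum_{k=3}^Nc(k)+\tau\max_{W-n\le k\le N}c(k).
\tag{8}
$$

The first term is $O(\tau\ln N)=o(\Lambda)$ by Lemma 2(a).

For a long lead, take $n=\lceil(1-\epsilon)W\rceil$ with $\gamma^3<1-\epsilon<1$. By (4) and (6), the second term of (8) is at most $(\gamma^3/(1-\epsilon)+o(1))\Lambda/2$. The ratio $(W-n)/m$ grows as a power of $\tau$, so the third term is $O(N)$ by Lemma 2(b).

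For a medium lead, take $n=\lceil\epsilon W\rceil$ with $\epsilon\in(0,1)$ and $(1-\epsilon)^2>\gamma$. The second term is $O(m^2/\lambda+\tau)=o(\Lambda)$. By Lemma 2(b) and (6), the third is at most

$$
N\tau^{\alpha-(1-\epsilon)^2(2\alpha-1)/\gamma+o(1)}+2\tau.
$$

The limiting exponent is less than $1-\alpha$, so this term is also $o(\Lambda)$. ∎

**Theorem 1.** *Under assumptions 1–4, fix $\alpha\in[0,1]\setminus\{1/2\}$ and $\gamma\in(0,1)$, and let $\omega\le\gamma\omega^*$. There is a constant $\beta>0$ such that, for small $h$, every rule with lead $\lceil h^{-\alpha}\rceil$ satisfies*

$$
E[Y_t]\le Ne^{-\beta h^{-1/3}},\qquad E[K_t]\ge N\big(1-e^{-\beta h^{-1/3}}\big)
$$

*for all large $t$.*

*Proof.* Choose $\epsilon>0$ with $1-4\epsilon>\rho$. Call $t$ a reset if $K_t=N$ and an exit if $K_t<\epsilon N$. Lemmas 3–5 give $\Pr\{K_t<\epsilon N\}\le e^{-\Omega(\Lambda)}$ for large $t$. Lemma 1(b) then yields $E[Y_t]\le2Ne^{-\epsilon N/m}$.

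Every absent ONU succeeded within the last $\tau$ windows, so $N-E[K_t]\le2\tau Ne^{-\epsilon N/m}$. Both claims follow from $N/m=\Omega(\tau^{1/3})$. ∎

The same argument gives a baseline for randomly timed wake-ups.

**Corollary 1.** *Under assumptions 1–4, suppose each holding time is drawn independently from a law that gives every value in $\{1,\dots,\tau\}$ probability at least $h^2$. If $\omega=o(LN/\ln(1/h))$, then $\liminf_tE[K_t]/N\to1$.*

*Proof.* Here let $m=\omega/L$. Require every ONU that succeeds in $[s,s+\tau)$ to return in window $s+\tau$. This constrains at most $N$ draws, costs at most $2N\ln\tau=o(\Lambda)$, and gives $K_{s+\tau}=N$. Using this in place of Lemma 5, the preceding proof gives $1-E[K_t]/N\le2\tau e^{-\epsilon N/m}=o(1)$ for large $t$. ∎

### B. Stable Region

Now let $\gamma>1$, and fix $\epsilon>0$ with $(1-5\epsilon)\gamma>1$. We use one of two rules.

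**Timer rule (long lead).** ONU $i$ has a fixed phase $\phi_i$, and its timer ticks in the windows $t\equiv\phi_i\pmod\tau$. An absent ONU returns at its next tick. Registration does not restart the timer. This rule has lead $\tau$.

We call the phases *balanced* if, for every $j$, any $j$ consecutive windows contain at most $\lambda j+N^{3/5}$ ticks. Evenly spread phases are balanced. By the Dvoretzky–Kiefer–Wolfowitz inequality [12], an empirical distribution function of $N$ independent samples has uniform error exceeding $x$ with probability at most $2e^{-2Nx^2}$. Independent uniform phases are therefore balanced with probability at least $1-2e^{-N^{1/5}/2}$.

**Gate rule (short or medium lead).** This is a paced form of the input control of Lam and Kleinrock [4]. Put $\nu=\lceil\lambda/\epsilon\rceil$ for a short lead and $\nu=(1+\epsilon)\lambda$ for a medium lead. Registered ONUs stay online in a first-in, first-out queue until they are *called*. An ONU called after window $t$ switches off and returns in window $t+\ell$.

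- Window $t$ is *closed* if $K_t>g^*m$, and *open* otherwise.
- After an open window $t$, the OLT calls the first $\lfloor\nu(t+1)\rfloor-\lfloor\nu t\rfloor$ ONUs in the queue, or all of them if there are fewer. These calls are *regular*.
- After any regular calls, every ONU that has waited in the queue for $\tau-\ell$ cycles receives a *forced* call, whether or not the window was open.

This rule has lead $\ell$, and forced calls make it meet the deadline. It may cycle the ONUs faster than the deadline requires.

Suppose an ONU receives a forced call. The quotas of the windows since its success add up to at least $\nu(\tau-\ell)$. Those of the open windows were spent entirely on the fewer than $N$ ONUs ahead of it. Hence the number of closed windows during its wait is at least

$$
n_1=\frac{\nu(\tau-\ell)-N}{\lceil\nu\rceil}\ge
\begin{cases}
(1-\epsilon-o(1))\tau&\text{for a short lead},\\
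\epsilon\tau/5&\text{for a medium lead}.
\end{cases}
\tag{9}
$$

For the analysis, choose $\delta<\min(\epsilon,g^*)/2$ and $G>1$ with $\int_\delta^GI\ge(1-\epsilon)J$. Neither rule depends on $\delta$, which may be arbitrarily small. We make the following definitions.

| | Timer rule | Gate rule |
|---|---|---|
| Reset at $t$ | $K_t\le\delta m$ | $K_t\le\delta m$, $t\ge\tau$, no forced return is pending, and at most $\tau^{3/4}$ of the preceding $\tau$ windows were closed |
| Exit at $t$ | $K_t\ge Gm$ | a forced call is made after window $t$ |
| $\bar\nu$ | $\lambda+N^{3/5}$ | $\lceil\nu\rceil$ |
| $K_{\max}$ | $Gm$ | $g^*m+\nu\ell+1$ |

In both columns $\bar\nu=o(m)$. For timers this uses $m=\Omega(N^{2/3})$.

After a reset and before the next exit, at most $\bar\nu$ ONUs arrive per window and $K_t\le K_{\max}$. For the gate, the latter holds because at most $\nu\ell+1$ returns are pending after the most recent open window, and no regular calls follow it. For the gate, both bounds hold in the exit window as well.

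**Lemma 6.** For small $h$, under the gate rule or the balanced timer rule and given any $\mathcal F_s$, a reset in $[s,s+2\tau)$ costs at most $\Lambda/(2(1-\epsilon))$.

*Proof.* Put $y=\lfloor\delta m\rfloor$, and require $Y_t\ge\min(K_t,y)$ throughout this period. By Lemma 1(a), window $t$ costs at most

$$
c_t=\frac{K_t\min(K_t,y)}{(1-\delta)m}.
$$

Assume that all requirements are met. The period contains $O(N)$ successes. Indeed, apart from each ONU's first appearance in it, there are at most $2N$ timer returns, or at most $2\nu\tau+1$ regular and $2N$ forced returns.

Call a window *heavy* if $K_t>y$. Each heavy window has at least $y$ successes, so there are $O(N/m)=O(\sqrt\tau)$ of them. Closed windows are heavy. By (9), no success in the period leads to a forced call within the period.

Every ONU has appeared before time $s+\tau$. Consequently any non-heavy window in $[s+\tau,s+2\tau)$ is a reset, and such a window exists.

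It remains to add the costs. A non-heavy window has $c_t\le K_t=Y_t$, so these windows contribute $O(N)$.

Let $U_t$ count the ONUs that have not appeared in $[s,t]$. Let $V_t$ count the arrivals in window $t$ that are not first appearances. Such arrivals come from ticks or regular calls, so $V_t\le\min(K_t,\bar\nu)\le Y_t$. The quantity $Z_t=K_t+U_t-V_t$ satisfies

$$
Z_s=N,\qquad Z_t\ge0,\qquad Z_{t+1}=Z_t+V_t-Y_t,\qquad K_t\le Z_t+\bar\nu.
$$

Thus $Z_t$ never increases, and it falls by at least $y-\bar\nu$ after each heavy window. Since $\bar\nu=o(y)$ and $y=o(N)$,

$$
\sum_{t\text{ heavy}}K_t\le\sum_{0\le j\le N/(y-\bar\nu)}\big(N-j(y-\bar\nu)+\bar\nu\big)=(1+o(1))\frac{N^2}{2y}.
$$

The costs add up to at most $(1+o(1))\Lambda/(2(1-\delta))$. Since $\delta<\epsilon$, F1 completes the proof. ∎

By Lemma 1(c), $\ln E[e^{-Y}]\le-\psi_0$ for $\delta m\le k\le K_{\max}$, where

$$
\psi_0=\min_{\delta m\le k\le K_{\max}}\frac k4e^{-2k/m}-\ln(e\sqrt N).
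$$

For short and long leads, $K_{\max}=O(m)$, so $\psi_0=\Theta(m)$. For a medium lead, the minimum is at $K_{\max}=(1+\epsilon+o(1))\lambda\ell$. By (6), it equals $\lambda\tau^{\alpha-(1+\epsilon)(2\alpha-1)/\gamma+o(1)}$. Since $1+\epsilon<\gamma$ and $\lambda\tau^{1/3}\ge N^{1/3}$, there is a constant $\xi>0$ with

$$
\psi_0\ge\lambda\tau^{1-\alpha+\xi}\qquad\text{for a medium lead}.
\tag{10}
$$

In all three cases, $\psi_0\ge N^{1/3}$ and $\bar\nu=o(\psi_0)$.

**Lemma 7.** For small $h$, the gate rule and the balanced timer rule satisfy condition (ii) of Lemma 3 with $b=(1-4\epsilon)\gamma\Lambda/2$.

*Proof.* Let $\sigma$ be a reset, and suppose that the first exit is at $t$.

*Timer rule.* Let $s$ be the last window before $t$ with $K_s\le\delta m$, and put $n=t-s-1$. Then $n\ge1$ because $\bar\nu=o(m)$. The $n$ windows between $s$ and $t$ have backlog in $(\delta m,Gm)$. Since $K_t\ge K_{s+1}$, they contain at most $n\bar\nu$ successes.

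Take any interval $(x,x')\subset(\delta,G)$. Consider the first window after $s$ with backlog at least $x'm$, and the last window before it with backlog at most $xm$. All windows strictly between these two have backlog in $(xm,x'm)$. By balance, their number is at least

$$
\frac{(x'-x)m-N^{3/5}}\lambda-1=(x'-x-o(1))\frac m\lambda.
$$

Applying this to the intervals of a partition of $[\delta,G]$, and refining the partition, gives

$$
\sum_{s<u<t}I(K_u/m)\ge(1-\epsilon-o(1))Jm/\lambda.
\tag{11}
$$

With $\theta$ from Lemma 2(c), put $X_u=(1-\epsilon)mI(K_u/m)-\theta Y_u$ for $\delta m<K_u<Gm$. For small $h$, we have $\epsilon m\min_{[\delta,G]}I\ge\theta\bar\nu+1$. Hence (11) and (6) imply

$$
\sum_{s<u<t}X_u\ge(1-2\epsilon)m\sum_{s<u<t}I(K_u/m)+n\ge(1-4\epsilon)\gamma^3\Lambda/2+n\ge b+n.
$$

Apply F2 for each possible $n$. The probability is at most $\sum_{n\ge1}e^{-b-n}<e^{-b}$.

*Gate rule.* Put $s=\max(\sigma,t-\tau+1)$. By (9) and the definition of a reset, at least $n_1-\tau^{3/4}$ windows in $[s,t]$ are closed. Their backlog lies in $(g^*m,K_{\max}]$. The whole interval contains at most $N+\nu\tau+1=O(N)$ successes.

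Suppose $\ln E[e^{-\theta Y}]\le-\psi$ on this range of backlogs, with $\theta$ constant. Then F2, with $X_u=\psi-\theta Y_u$ on that range, bounds the probability by

$$
\exp\big[-(n_1-\tau^{3/4})\psi+O(N)\big].
\tag{12}
$$

For a short lead, $K_{\max}=(g^*+o(1))m$, and Lemma 2(c) permits $\psi=(1-2\epsilon)mI^*$. By (6) and (9), the bound (12) is at most $e^{-(1-4\epsilon)\gamma^2\Lambda/2}\le e^{-b}$.

For a medium lead, take $\theta=1$ and $\psi=\psi_0$. By (9) and (10), the exponent in (12) is $-\Omega(N\tau^{1-\alpha+\xi})$. By (6), it is below $-b$ for small $h$. ∎

**Theorem 2.** *Under assumptions 1–4, fix $\alpha\in[0,1]\setminus\{1/2\}$ and $\gamma>1$, and let $\omega\ge\gamma\omega^*$. Use the timer rule with balanced phases if $\alpha>2/3$, and the gate rule otherwise. For every fixed $\delta>0$, small $h$ and all large $t$,*

$$
\Pr\{K_t>2\delta\omega/L\}\le e^{-N^{1/4}}.
$$

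*Proof.* We may take $\delta$ as small as required above. The ratio of the exponent in Lemma 7 to that in Lemma 6 is $(1-4\epsilon)(1-\epsilon)\gamma>1$. By Lemma 3, except with probability $e^{-\Omega(\Lambda)}$, there is a reset $\sigma\le t$ with no exit in $[\sigma,t]$.

Suppose this holds and $K_t>2\delta m$. Let $s$ be the last earlier window with $K_s\le\delta m$. As in Lemma 7, the $n=t-s-1\ge1$ intervening windows have backlog in $(\delta m,K_{\max}]$ and contain at most $n\bar\nu$ successes. By F2 with $X_u=\psi_0-Y_u$, this has probability at most

$$
\sum_{n\ge1}e^{-n(\psi_0-\bar\nu)}\le2e^{-N^{1/3}/2}.
$$

Since $\Lambda\ge N$ and $m\le\omega/L$, the theorem follows. ∎

## IV. Registration Delay

Let $\pi_R$ and $\lambda_{out}$ be the long-run averages of $E[K_t]/N$ and $E[Y_t]$. The mean number of attempts per registration is

$$
\bar k=\lim_{n\to\infty}\frac{\sum_{t<n}E[K_t]}{\sum_{t<n}E[Y_t]}.
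$$

If these limits do not exist, the statements below hold for both the lower and the upper limits. We measure the mean delay by $E[d]=(\bar k-\frac12)T$, as in [1]. This counts half a cycle before the first attempt and a full cycle for each failure.

**Theorem 3.** *In the setting of Theorem 1, every rule with lead $\lceil h^{-\alpha}\rceil$ has*

$$
\pi_R\to1,\qquad E[d]\ge Te^{\Omega(h^{-1/3})}.
$$

*In the setting of Theorem 2, the stated rule has*

$$
E[d]=\big(\tfrac12+o(1)\big)T.
$$

*In that setting, the timer rule also has $\pi_R=(1+o(1))h$ and $\lambda_{out}=(1-o(1))Nh$.*

*Proof.* The first part follows directly from Theorem 1.

A given REQ overlaps any one other REQ with probability at most $2L/\omega$. The union bound and Theorem 2 therefore give, for large $t$,

$$
E[Y_t]\ge(1-4\delta)\big(E[K_t]-Ne^{-N^{1/4}}\big).
$$

Every ONU contends in any $\tau$ consecutive windows, so the long-run average of $E[K_t]$ is at least $\lambda>1$. Hence $1\le\bar k\le(1+o(1))/(1-4\delta)$. As $\delta$ is arbitrary, $\bar k\to1$.

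Under the timer rule, each ONU succeeds at most once between consecutive ticks. Thus $\lambda_{out}\le\lambda\le N\pi_R$, and $\bar k\to1$ gives the last claim. ∎

The timer rule therefore reaches the ideal delay $T/2$ identified in [1], at asymptotically the same throughput. Its maximum waiting time can be smaller than $\omega_{-1}$ by a factor of order $h^{-1/3}/\ln(1/h)$.

Two limitations matter in practice. First, the gain is asymptotic. At the value $h=1/180$ used in [1], the long-lead expression in (1) is about $0.21LN$, against $\omega_{-1}\approx0.25LN$. Our theorems do not certify a particular finite network.

Second, long-run stability does not imply quick recovery from a blackout. Suppose $K_0=N$ and $N/2>\omega/L+1$. By Lemma 1(b) and Markov's inequality, the backlog falls to $N/2$ within $n$ cycles with probability at most $2ne^{-LN/(2\omega)}$. This holds for every wake-up rule.

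## V. Conclusion

We have determined, including leading constants, how far wake-up timing can shorten a long-run stable discovery window for clustered ONUs with return deadline $1/h$, when $Nh>1$ and $h\to0$. With a long lead the limit is $\kappa_3LNh^{1/3}$, and uncoordinated periodic timers attain it. A shorter lead allows further savings, but no rule is stable a fixed factor below $\kappa_2LNh^{1/2}$. We have not determined the constant at the boundary $\alpha=1/2$, or the threshold for a constant holding time that restarts at each registration.

## Appendix A: Proof of Lemma 1

Measure time in units of $L$. The $k$ REQ starting times have $k-1$ interior gaps. Call a gap *long* if it is at least 1, and *short* otherwise. A REQ succeeds exactly when all interior gaps adjacent to it are long. Any $j$ specified gaps are all long with probability $(1-j/m)_+^k$ [13].

(a) If the first $\min(y,k-1)$ gaps are long, the first $y$ REQs succeed.

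(b) Since $k-1>m$, some gap is short. Assign to each successful REQ the adjacent gap that faces this short gap. The assignment is injective, so $Y\le X$, where $X$ is the number of long gaps. We have $E[X]\le ke^{-k/m}$. With $w=e^\theta-1$,

$$
E[e^{\theta X}]=\sum_j\binom{k-1}jw^j(1-j/m)_+^k\le(1+we^{-k/m})^k\le\exp(ke^{\theta-k/m}).
$$

(c) Generate the starting times from a Poisson process of rate $k/m$ on $[0,\infty)$, conditioned to have $k$ points in $[0,m]$. The condition has probability at least $1/(e\sqrt k)$.

Before conditioning, the gaps between the first $k$ points are independent. They contain at least $(k-2)/2$ disjoint adjacent pairs. Each pair consists of two long gaps with probability $e^{-2k/m}$, and then yields a success. Hence

$$
E[e^{-Y}]\le e\sqrt k\,\exp\Big[-(1-e^{-1})\frac{k-2}2e^{-2k/m}\Big].
$$

Finally, $(1-e^{-1})(k-2)/2\ge k/4$ for $k\ge10$. ∎

## Appendix B: Proof of Lemma 2

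Put $\chi(z)=\ln(r(z)/z)$. We have $0<r(z)<1$, with $r(z)\sim\sqrt z$ at zero and $r(z)\to1$ at infinity. The minimum in (2) is therefore attained, at a point where $\chi'(z)=-1/g$. As a finite minimum of affine functions of $g$, it is continuous on $(0,\infty)$. Taking $z=g$ shows that $I(g)\ge-g\ln r(g)>0$.

Let $p(k,u)$ be the probability of no success among $k$ uniform points in $[0,u]$. It is nonincreasing in $u$. Let $D_0,\dots,D_k$ be independent exponential variables of rate $z$ with sum $S$, and put $q=e^{-z}$. Given $S=u$, they are distributed as the spacings of $k$ uniform points in $[0,u]$ [13].

Let $\mathcal N$ be the event that $D_1$ and $D_{k-1}$ are short and no two consecutive members of $D_1,\dots,D_{k-1}$ are long. Then

$$
\Pr\{\mathcal N\mid S=u\}=p(k,u).
\tag{13}
$$

Let $r_\theta(z)$ be the largest eigenvalue of

$$
\begin{pmatrix}1-q&q\\1-q&qe^{-\theta}\end{pmatrix}.
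$$

This is the transfer matrix for short and long gaps, with weight $e^{-\theta}$ on each adjacent pair of long gaps. It is primitive even for $\theta=\infty$, and $r_\theta(z)\to r_\infty(z)=r(z)$. By the Perron–Frobenius theorem, $R_k(z)=\Pr\{\mathcal N\}$ satisfies $k^{-1}\ln R_k(z)\to\ln r(z)$ for fixed $z$.

**(a)** The ordered configurations with the first point in $[0,1]$ and all gaps short have volume 1. Hence $p(k,m)\ge k!/m^k\ge(k/(em))^k$.

**(b)** Take $z=(1-\epsilon)k/m$. Decreasing events of independent variables are positively correlated, by Harris's inequality [14]. For large $k/m$, therefore,

$$
\Pr\{\mathcal N\}\ge(1-q)^2(1-q^2)^k\ge\tfrac12e^{-2kq^2}.
$$

The event $S<m$ requires a Poisson variable of mean $(1-\epsilon)k$ to exceed $k$. Its probability is at most $e^{-\epsilon^2k/2}$, which is below $\frac14e^{-2kq^2}$ for large $k/m$. By (13),

$$
p(k,m)\ge\Pr\{\mathcal N,\ S\ge m\}\ge\tfrac14e^{-2kq^2}.
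$$

**(c)** Fix $z$, put $g=k/m$, and condition a rate-$z$ Poisson process to have $k$ points in $[0,m]$. The condition has probability $\exp[-m(z-g+g\ln(g/z))+o(m)]$. Each adjacent pair of long interior gaps gives a distinct success. Thus, uniformly for $g\in[\delta,G]$,

$$
\frac1m\ln E[e^{-\theta Y}]\le g\ln r_\theta(z)+z-g+g\ln(g/z)+o(1).
$$

As $\theta\to\infty$, the main term tends to $-[g-g\ln g-z-g\chi(z)]$. If $z$ is optimal in (2) for $g_0$, the bracket exceeds $(1-\epsilon/2)I(g)$ in a neighborhood of $g_0$. Finitely many such neighborhoods cover $[\delta,G]$, and one sufficiently large $\theta$ serves them all.

**(d)** Since $\Pr\{Y=0\}\le E[e^{-\theta Y}]$, part (c) gives the lower bound on $c(k)$. For the upper bound, compactness allows us to assume $k/m\to g>0$.

Fix $g'\in(0,g)$, and let $z$ be optimal for $g'$. For $w<z$,

$$
\frac1k\ln E[e^{wS}\mid\mathcal N]
=\frac1k\ln\Big[\Big(\frac z{z-w}\Big)^{k+1}\frac{R_k(z-w)}{R_k(z)}\Big]
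\longrightarrow\chi(z-w)-\chi(z).
$$

The limit has derivative $1/g'$ at $w=0$. Chernoff's bound shows that, given $\mathcal N$, the ratio $S/k$ tends to $1/g'$ in probability.

Let $\mathcal E=\{|S/k-1/g'|\le\zeta\}$, where $0<\zeta<1/g'-1/g$. For large $m$, we have $S\ge m$ on $\mathcal E$. By (13),

$$
\tfrac12R_k(z)\le\Pr\{\mathcal N\cap\mathcal E\}\le p(k,m)\Pr\{\mathcal E\}.
$$

The gamma density of $S$ and Stirling's formula give

$$
k^{-1}\ln\Pr\{\mathcal E\}\le1+\ln(z/g')-z/g'+O(\zeta)+o(1).
$$

Therefore $\limsup c(k)/k\le I(g')/g'+O(\zeta)$. Letting $\zeta\to0$ and then $g'\uparrow g$ proves (d).

Finally, (a), (b) and (d) imply $I(g)\le g\ln(e/g)$ for $g<1$ and $I(g)\le2ge^{-g}$ for large $g$. Hence $I$ is integrable and tends to zero at both ends. ∎
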